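# THE PROJECTION COMPLEXITY OF SPLIT VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many projections onto a closed convex set $C$ are needed to solve, up to residual $\varepsilon$, the split problem $x\in VI(C,f)$, $Ax\in \mathrm{Fix}(T)$ in infinite dimensional Hilbert spaces. Here $f$ is monotone and Lipschitz, $T$ is nonexpansive, and a bound on the norm of a solution is known. Only projections onto $C$ are counted. The answer has order $\varepsilon^{-1}$ for inverse strongly monotone $f$ and order $\varepsilon^{-2}$ for monotone $f$. The second lower bound holds even for randomized methods, with $f$ affine and completely known and $\mathrm{Fix}(T)$ a hyperplane. We also determine what lies between the two orders. Let $f$ range over the firmly nonexpansive perturbations of a fixed skew operator $K$, and let $0\le\alpha\le1$. Then a deterministic method with $O(\varepsilon^{-2/(1+\alpha)})$ projections exists if and only if the singular numbers of $K$ are $O(n^{-\alpha})$. All these orders are attained, without logarithmic factors, by a strongly convergent algorithm.

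**MSC 2020.** 47H05; 47H09; 49J40; 90C60.

**Key words.** Split variational inequality problems, projection methods, lower bounds, singular numbers, strong convergence.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. A mapping $f:H\to H$ is called

(1) *$L$-Lipschitz* if $\|fx-fy\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$; the least such $L$ is denoted by $\mathrm{Lip}(f)$;

(2) *monotone* if $\langle fx-fy,x-y\rangle\ge0$ for all $x,y$;

(3) *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if $\langle fx-fy,x-y\rangle\ge\nu\|fx-fy\|^2$ for all $x,y$, and *firmly nonexpansive* if it is $1$-ism;

(4) *skew* if it is bounded and linear with $f^*=-f$.

A nonzero skew operator is monotone and Lipschitz, but it is never ism.

For a nonempty closed convex set $C\subset H$, we write $P_C$ for the metric projection and
$$VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
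Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$, $f:H_1\to H_1$, $T:H_2\to H_2$, and let $A:H_1\to H_2$ be bounded and linear. The Split Variational Inequality Problem (SVIP) studied here is to find a point of
$$\Gamma=\{x\in VI(C,f):Ax\in \mathrm{Fix}(T)\}.\tag{1}$$

Split variational inequalities were introduced by Censor, Gibali and Reich [5]. Their method requires ism operators and projects onto $C$ once per iteration. Tian and Jiang [27] treated (1) for monotone Lipschitz $f$ by means of Korpelevich's extragradient step [11]. They obtained weak convergence with three projections per iteration. Since $P_C$ can be very expensive, Nkwuda, Oguntuase and Abass [21] looked for a strongly convergent method with as few projections as possible. Using the correction step of Tseng [29], they arrived at
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ w_n=P_C(u_n-\tau_nA^*(I-T_\beta)Au_n),\quad y_n=P_C(w_n-\lambda_nfw_n),\\ x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big(y_n-\lambda_n(fy_n-fw_n)\big),\end{cases}\tag{2}$$
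where $g$ is a contraction, $T_\beta=\beta I+(1-\beta)T$, and $\lambda_n$ comes from a line search. The following observations explain what is left open.

**Remark 1.1.** (1) A count per iteration depends on what is called an iteration. The cost of a method is the total number of projections needed to reach an accuracy $\varepsilon$.

(2) For a single monotone variational inequality, anchored methods reach residual $\varepsilon$ with $O(\varepsilon^{-1})$ projections [4, 14, 28]. They apply to (1) through the operator $f+A^*(I-T)A$. However, a square root is lost in the estimate of $\|Ax-TAx\|$, and the count becomes $O(\varepsilon^{-2})$. For ism $f$, regularization together with the linear rates in [8] can be used to obtain $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

(3) The lower bounds in [10, 22, 23] conceal the operator from the method, so they do not say how many projections are needed when the operator is known. This number can be far smaller than the number of operator evaluations, as it is in nonsmooth minimization [26]. Other separations of oracle costs are given in [12, 20].

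Motivated by [21], we determine the order of the least total number of projections. We work under the following normalization.

**(H)** $\|A\|\le1$, $T$ is nonexpansive, $\Gamma$ contains a point of norm at most $R$, where $R>0$, and $f=F+G$, where $F$ is firmly nonexpansive and $G$ is monotone and nonexpansive.

After scaling, the case $G=0$ covers all ism operators and the case $F=0$ covers all monotone Lipschitz operators. A strictly pseudocontractive $T$ can be replaced by a nonexpansive $T_\beta$, as in [21]. Accuracy is measured by the residual
$$r(x)=\|x-P_C(x-fx)\|+\|Ax-TAx\|,\tag{3}$$
which vanishes exactly on $\Gamma$.

A *method with $N$ projections* knows $F,G,A,T,R$ and may perform any exact operation with them. It learns about $C$ only through the values of $P_C$ at $N$ adaptively chosen points, and then returns a point of $H_1$. Put
$$s_n(G)=\inf\{\mathrm{Lip}((I-P_V)G):V\text{ a subspace},\ \dim V<n\}.$$
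For linear $G$ these are the usual singular numbers $\inf\{\|G-X\|:\operatorname{rank}X<n\}$. For a skew $K$ with $\|K\|\le1$, let $E_N(K)$ be the infimum, over deterministic methods with $N$ projections, of the worst residual on the problems satisfying (H) with $G=K$ and $R=1$.

Call a sequence $\{\varepsilon_n\}$ *admissible* if $\varepsilon_1=1$, $n\varepsilon_n$ is nondecreasing and $\sqrt n\,\varepsilon_n$ is nonincreasing. These are the regular rates between $1/n$ and $1/\sqrt n$.

**Theorem 1.2.** *Let $H_1$ be separable and infinite dimensional, and let $\{\varepsilon_n\}$ be admissible.*

(i) *Suppose that* (H) *holds and $s_n(G)\le n\varepsilon_n^2$ for all $n$. There is a deterministic algorithm that converges strongly to $P_\Gamma0$ and, for every $N\geq1$, has residual at most $c_0R\varepsilon_N$ after $N$ projections. The constant $c_0$ is absolute.*

(ii) *For every skew $K$ with $\|K\|\le1$ and every $N\ge1$,*
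$$E_N(K)\ge\max\left\{\frac1{8(N+1)},\ \frac15\sqrt{\frac{s_{24(N+1)}(K)}{N+1}}\right\}.$$

(iii) *For every such $K$, $E_N(K)=O(\varepsilon_N)$ if and only if $s_n(K)=O(n\varepsilon_n^2)$.*

Thus the passage from the ism operators of [5] to the monotone operators of [21, 27] squares the number of projections. No choice of inertia, line search or viscosity term can prevent this. The loss is governed by the singular numbers of the skew term, and it disappears exactly when they are $O(1/n)$. To the best of our knowledge, the lower bound of order $\varepsilon^{-2}$ for projections, the intermediate rates and the criterion (iii) are new.

The proofs use several earlier ideas. The algorithm applies Halpern's iteration to the operator of Lions and Mercier [15], as in [28]. Before doing so, it runs a centre of gravity method [13] for a log-concave measure; see [7] for such measures in learning theory and [24] for another hybrid of cutting-plane and first-order steps. The output is averaged by an accuracy certificate [17] and corrected by a Brøndsted–Rockafellar argument [3]. The lower bound uses the resisting oracle of [18], and the flat zones of [30] against randomization. Its new ingredient is a pair of inequalities that lets the end of a hidden chain determine a visible coordinate, while projections reveal nothing about that end.

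## 2. PRELIMINARIES

This section collects the facts on which Section 3 relies.

**Lemma 2.1** ([1]). *Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex.*

(i) *A mapping $S$ is firmly nonexpansive if and only if $I-2S$ is nonexpansive. The projection $P_C$ is firmly nonexpansive, and so is every convex combination of firmly nonexpansive mappings.*

(ii) *If $B:H\to H$ is monotone and Lipschitz, then $I+\lambda B$ is bijective for each $\lambda>0$.*

(iii) *Suppose in addition that $VI(C,B)\ne\emptyset$, and let $z$ be its point of least norm. For $\mu>0$, the set $VI(C,B+\mu I)$ consists of one point. This point has norm at most $\|z\|$ and tends strongly to $z$ as $\mu\to0$.*

**Lemma 2.2** (cf. [6]). *For $x,v\in H$ and $\lambda>0$, let $e(\lambda)=x-P_C(x-\lambda v)$. Then $\|e(\lambda)\|$ is nondecreasing and $\|e(\lambda)\|/\lambda$ is nonincreasing.*

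*Proof.* The vector $e(\lambda)/\lambda-v$ is normal to $C$ at $x-e(\lambda)$. Monotonicity of the normal cone and the Cauchy–Schwarz inequality give
$$\big(\|e(\lambda)\|-\|e(\mu)\|\big)\big(\|e(\lambda)\|/\lambda-\|e(\mu)\|/\mu\big)\le0.$$
If either claim failed for some $\lambda<\mu$, the two factors would have the same strict sign. □

**Lemma 2.3** ([14]). *Let $U:H\to H$ be nonexpansive with a fixed point $v^*$, and let*
$$v_{i+1}=\tfrac1{i+2}v_0+\tfrac{i+1}{i+2}Uv_i,\qquad i\ge0.\tag{4}$$
*Then $\|v_n-v^*\|\le\|v_0-v^*\|$ and $\|v_n-Uv_n\|\le2\|v_0-v^*\|/(n+1)$.*

**Lemma 2.4** ([2, 9, 16]). *In finite dimension, Gaussian laws and uniform laws on balls are log-concave. Log-concavity is preserved by products, by linear images, and by conditioning on convex sets of positive probability. A real random variable $Y$ with a log-concave density satisfies*
$$e^{-1}\le\mathbb P(Y\le\mathbb EY)\le1-e^{-1}.$$

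An *isonormal process* on $H$ is a centred Gaussian family $\{\xi(v)\}_{v\in H}$, linear in $v$, with $\mathbb E\,\xi(u)\xi(v)=\langle u,v\rangle$.

**Lemma 2.5.** *If $\xi$ is isonormal, $\nu_1,\dots,\nu_M$ are unit vectors and $u\in H$, then*
$$\mathbb P\big(|\xi(\nu_t)+\langle u,\nu_t\rangle|\le2\ \text{ for all }t\big)\ge e^{-\|u\|^2/2}\,0.95^M.$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on the span of $u,\nu_1,\dots,\nu_M$. Let $\Lambda$ be the intersection of the slabs $|\langle\cdot,\nu_t\rangle|\le2$ in this span. By Šidák's inequality [25], $\gamma(\Lambda)$ is at least the product of the measures of the slabs, so $\gamma(\Lambda)\ge0.95^M$. Since $\Lambda$ is symmetric,
$$\gamma(\Lambda-u)=e^{-\|u\|^2/2}\int_\Lambda\cosh\langle u,x\rangle\,d\gamma(x)\ge e^{-\|u\|^2/2}\gamma(\Lambda).\qquad\square$$

**Lemma 2.6.** *Assume* (H) *and put $h=A^*(I-T)A$. Then*
$$\langle hx-hy,x-y\rangle\ge\tfrac12\|(I-T)Ax-(I-T)Ay\|^2,\tag{5}$$
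*the mapping $h/2$ is firmly nonexpansive, and*
$$\langle(f+h)x,x-p\rangle\ge\tfrac12\|Ax-TAx\|^2\qquad(x\in C,\ p\in\Gamma).\tag{6}$$
*Moreover, $\Gamma=VI(C,f+h)$.*

*Proof.* The mapping $I-T$ is $\frac12$-ism. This gives (5) and, because $\|A^*\|\le1$, the claim about $h/2$. Inequality (6) follows from (5), from $hp=0$, and from $\langle fx,x-p\rangle\ge\langle fp,x-p\rangle\ge0$. Clearly $\Gamma\subset VI(C,f+h)$. If $x\in VI(C,f+h)$, then (6) gives $Ax=TAx$. Hence $hx=0$ and $x\in\Gamma$. □

We say that a mapping $D$ from $H$ into a Hilbert space is *controlled by* $B:H\to H$ if
$$\|Dx-Dy\|^2\le\langle Bx-By,x-y\rangle\qquad\forall x,y\in H.$$

**Lemma 2.7** (cf. [15]). *Let $B$ be monotone and Lipschitz, let $\lambda>0$, and put*
$$J=(I+\lambda B)^{-1},\qquad S_{B,\lambda}(w)=Jw-P_C(2Jw-w).$$
*Then $S_{B,\lambda}$ is firmly nonexpansive, and $S_{B,\lambda}(w)=x-P_C(x-\lambda Bx)$ for $x=Jw$. It vanishes at $p+\lambda Bp$ for each $p\in VI(C,B)$. If $D$ is controlled by $B$, then $\sqrt\lambda\,D\circ J$ is controlled by $S_{B,\lambda}$.*

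*Proof.* Write $S=S_{B,\lambda}$. We have $w=x+\lambda Bx$ and $2Jw-w=x-\lambda Bx$, which gives the formula and the zeros. Also $I-2S=(2P_C-I)(2J-I)$. Denoting differences of values at two points by $\Delta$, we get
$$\begin{aligned}4\big(\langle\Delta S,\Delta w\rangle-\|\Delta S\|^2\big)&=\|\Delta w\|^2-\|\Delta w-2\Delta S\|^2\\&\ge\|\Delta x+\lambda\Delta B\|^2-\|\Delta x-\lambda\Delta B\|^2=4\lambda\langle\Delta B,\Delta x\rangle.\end{aligned}$$
The remaining claims follow. □

## 3. MAIN RESULT

We first present and analyse the algorithm, and then prove the lower bound. Up to Theorem 3.4 we assume that (H) holds, that $\{\varepsilon_n\}$ is admissible, and that $s_n(G)\le d_n:=n\varepsilon_n^2$. Note that $d_n$ is nonincreasing and $nd_n$ is nondecreasing. For $j\ge0$ put $\rho_j=\varepsilon_{2^j}$ and $\lambda_j=1/d_{2^j}$. Then $\rho_j\le2^{-j/2}$ and
$$1\le\lambda_j\le2^j,\quad\lambda_{j+1}\le2\lambda_j,\quad\rho_j^2=\frac1{2^j\lambda_j},\quad2^j\rho_j\le2^k\rho_k\ \ (j\le k).\tag{7}$$
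Define
$$F_j=\tfrac14(F+h+\rho_j^2I),\qquad B_j=F_j+\tfrac14G.$$
By Lemmas 2.1 and 2.6, $F_j$ is firmly nonexpansive and $VI(C,B_j)$ consists of one point $p_j$. Moreover, $\|p_j\|\le R$ and $p_j\to z:=P_\Gamma0$.

Choose subspaces $V_n$ with $\dim V_n<n$ and $\mathrm{Lip}((I-P_{V_n})G)\le2d_n$. Put
$$U_l=V_1+V_2+V_4+\dots+V_{2^l}\quad(l\ge0),\qquad Z_l=U_l\cap U_{l-1}^\perp\quad(l\ge1).$$
Then $U_0=\{0\}$ and $\dim Z_l\le2^l$. For $n=2^\ell$ define the symmetric convex set
$$\Sigma_n=\big\{u_0+u_1+\dots+u_\ell:\ \|u_0\|\le1,\ \ u_l\in Z_l,\ \|u_l\|\le2^{\ell-l}\ (1\le l\le\ell)\big\}.$$
Let $\zeta_l$ be uniformly distributed on the ball of $Z_l$ with centre $0$ and radius $2^{\ell-l+1}$, and let $\xi$ be isonormal on $H_1$, all independent. Put
$$\zeta=\zeta_1+\dots+\zeta_\ell,\qquad Y(\nu)=\langle\zeta,\nu\rangle+n^{-1/2}\xi(\nu).$$
These variables serve only to define averages. Nothing is sampled.

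---

**Procedure A**

**Input:** $n=2^\ell$ and a firmly nonexpansive mapping $S$ with a zero in $\frac12\Sigma_n$.

**Step 1.** Let $\Omega_0$ be the sure event. For $t=1,\dots,20n$, define $w_t\in H_1$ by
$$\langle w_t,\nu\rangle=\mathbb E[Y(\nu)\mid\Omega_{t-1}]\qquad\forall\nu\in H_1.$$
If $Sw_t=0$, stop and return $w_t$. Otherwise set
$$\nu_t=Sw_t/\|Sw_t\|,\qquad\Omega_t=\Omega_{t-1}\cap\{Y(\nu_t)\le\langle w_t,\nu_t\rangle\}.$$

**Step 2.** From the recorded values, choose weights $\pi_t\ge0$ with sum $1$ such that
$$\sum_t\pi_t\langle Sw_t,w_t-w\rangle\le\frac4n\qquad\forall w\in\Sigma_n.\tag{8}$$
Set $\bar w=\sum_t\pi_tw_t$.

**Step 3.** Perform $n$ steps of (4) with $v_0=\bar w$ and $Uv=v-Sv-(v-\bar w)/n$. Return $v_n$.

---

**Procedure B**

**Input:** $j\ge0$, $a\in H_1$ and $\delta>0$ with $\|a-p_j\|\le\delta$.

Set $y_{-1}=a$. For $i=0,\dots,j$ do the following, and then return $y_j$.

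**Step 1.** Put $c=a+\lambda_i(F_jy_{i-1}+\frac14Ga)$ and $S(v)=S_{B_j,\lambda_i}(c+5\delta v)/(5\delta)$.

**Step 2.** Apply Procedure A to $S$ with $n=2^{i+20}$, and call its output $\hat v$. Set $y_i=(I+\lambda_iB_j)^{-1}(c+5\delta\hat v)$.

---

**Algorithm 3.1**

**Initialization:** Set $x_{j,j-1}=0$ for every $j\ge0$, and $k=0$.

**Step 1.** For $j=0,\dots,k$, let $x_{j,k}$ be the output of Procedure B with input $(j,\ x_{j,k-1},\ 2^{j-k}R)$.

**Step 2.** Let $j_k$ be the least integer $j\in[k/2,k]$ with $r(x_{j,k})\le6R\rho_k$. Put $x_k=x_{j_k,k}$. Increase $k$ by one and repeat from Step 1.

---

Three features of Algorithm 3.1 should be noted.

(1) The set $C$ is used only to evaluate $S$ or $r$, and each evaluation costs one projection. The resolvents of $B_j$ do not involve $C$.

(2) The regularization level is selected by the test in Step 2. This is what gives strong convergence with no loss in the rate.

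(3) The algorithm economizes on projections alone. We make no claim about its other costs, and the constants are not optimized. Remark 3.10 gives a much simpler method for ism operators.

**Lemma 3.1.** *Step 1 of Procedure A is well defined, and $w_t\in7\Sigma_n$ for all $t$. If it does not stop early, then*
$$\min_t\langle\nu_t,w_t-w\rangle\le2/\sqrt n\qquad\forall w\in\Sigma_n.\tag{9}$$

*Proof.* If $\mathbb P(\Omega_{t-1})>0$, the conditional mean is a bounded linear functional of $\nu$, so $w_t$ exists. By Lemma 2.4, the law of $Y(\nu_t)$ given $\Omega_{t-1}$ is log-concave. It has a density because $Y(\nu_t)$ has one, and its mean is $\langle w_t,\nu_t\rangle$. By induction,
$$e^{-t}\le\mathbb P(\Omega_t)\le(1-e^{-1})^t.\tag{10}$$
For a unit vector $\nu$, put $\theta=\mathbb E[\xi(\nu)\mid\Omega_{t-1}]$. Jensen's inequality and (10) give
$$e^{\theta^2}\le\mathbb E[e^{\theta\xi(\nu)}\mid\Omega_{t-1}]\le e^{\theta^2/2}e^{20n}.$$
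Hence $\|w_t-\mathbb E[\zeta\mid\Omega_{t-1}]\|\le\sqrt{40}<7$, and so $w_t\in7\Sigma_n$.

Suppose that (9) fails at $w=u_0+\dots+u_\ell\in\Sigma_n$. Then $\Omega_{20n}$ contains the event
$$\Omega'=\big\{|Y(\nu_t)-\langle w,\nu_t\rangle|\le2/\sqrt n\ \text{ for all }t\big\}.$$
By comparing volumes of balls, the probability that $\|\zeta_l-u_l\|\le2^{l-\ell-1}$ for all $1\le l\le\ell$ is at least
$$\prod_{l=1}^\ell4^{-(\ell-l+1)2^l}\ge4^{-4n}.$$
In that case $\|\zeta-w\|\le2$. Conditioning on $\zeta$ and applying Lemma 2.5 with $u=\sqrt n(\zeta-w)$, we obtain
$$\mathbb P(\Omega')\ge\big(4^{-4}e^{-2}\,0.95^{20}\big)^n>(1.8\cdot10^{-4})^n.$$
This contradicts (10), since $(1-e^{-1})^{20}<1.1\cdot10^{-4}$. □

**Lemma 3.2.** *Let $w^*\in\frac12\Sigma_n$ be a zero of $S$. Procedure A is well defined and evaluates $S$ at most $21n$ times. Its output $\hat w$ satisfies*
$$\|S\hat w\|\le\frac{52}n,\qquad\|D\hat w-Dw^*\|\le\frac{43}{\sqrt n}$$
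*for every mapping $D$ controlled by $S$.*

*Proof.* If Step 1 stops early, both left-hand sides are zero. Assume that it does not. By (9), the convex set
$$\Big\{\big(\langle Sw_t,w_t-w\rangle-2n^{-1/2}\|Sw_t\|\big)_{t}:\ w\in\Sigma_n\Big\}\subset\mathbb R^{20n}$$
misses the open positive orthant. Separation yields weights $\pi_t\ge0$ with sum $1$ such that
$$\sum_t\pi_t\langle Sw_t,w_t-w\rangle\le2n^{-1/2}\sigma\quad\forall w\in\Sigma_n,\qquad\text{where }\sigma=\sum_t\pi_t\|Sw_t\|.$$
At $w=w^*$ the left-hand side is at least $\sum_t\pi_t\|Sw_t\|^2\ge\sigma^2$. Thus $\sigma\le2n^{-1/2}$, and weights satisfying (8) exist.

Fix any such weights and put $\bar s=\sum_t\pi_tSw_t$. For $v\in\Sigma_n$, apply (8) at $w^*-v/2$ and use $\langle Sw_t,w_t-w^*\rangle\ge0$. This gives $\langle\bar s,v\rangle\le8/n$. In particular, $\|\bar s\|\le8/n$ and $|\langle\bar s,\bar w\rangle|\le56/n$. Applying (8) at $0$, we conclude that $\sum_t\pi_t\langle Sw_t,w_t-\bar w\rangle\le60/n$. Therefore, for every $w\in H_1$,
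$$0\le\sum_t\pi_t\langle Sw_t-Sw,w_t-w\rangle\le\frac{60}n+\langle\bar s-Sw,\bar w-w\rangle.\tag{11}$$

The mapping $U$ of Step 3 is nonexpansive, because $(I-U)/2$ is the average of two firmly nonexpansive mappings. Its fixed point is $w'=(I+nS)^{-1}\bar w$, and $Sw'=(\bar w-w')/n$. Taking $w=w'$ in (11) gives
$$\|\bar w-w'\|^2\le60+8\|\bar w-w'\|,$$
so $\|\bar w-w'\|\le13$. By Lemma 2.3, $\|\hat w-\bar w\|\le26$ and $\|\hat w-U\hat w\|\le26/n$. Hence $\|S\hat w\|\le52/n$.

Finally, (11) at $\hat w$ and (8) at $w^*$ give
$$\sum_t\pi_t\|Dw_t-D\hat w\|^2\le\frac{60+60\cdot26}n=\frac{1620}n,\qquad\sum_t\pi_t\|Dw_t-Dw^*\|^2\le\frac4n.$$
Minkowski's inequality completes the proof, since $\sqrt{1620}+2<43$. □

**Lemma 3.3.** *If $\|a-p_j\|\le\delta$, then Procedure B is well defined and uses fewer than $2^{j+26}$ projections. Its output $x$ satisfies*
$$\|x-p_j\|\le\frac\delta2,\qquad\|(I-T)Ax-(I-T)Ap_j\|\le\delta\rho_j,\qquad\|x-P_C(x-4B_jx)\|\le\delta\rho_j.$$

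*Proof.* Write $p=p_j$. We show by induction on $i$ that
$$\lambda_i\|F_jy_{i-1}-F_jp\|\le\delta.\tag{12}$$
For $i=0$ this holds because $\lambda_0=1$ and $F_j$ is nonexpansive.

Assume (12), and let $\ell=i+20$ and $n=2^\ell$. Put $w^*=p+\lambda_iB_jp$ and $v=\frac14\lambda_i(Gp-Ga)$. Then
$$w^*-c=(p-a)+\lambda_i(F_jp-F_jy_{i-1})+v.$$
For $0\le l\le\ell$ we have $\lambda_id_{2^l}\le d_{2^l}/d_{2^\ell}\le2^{\ell-l}$, and hence $\operatorname{dist}(v,U_l)\le2^{\ell-l-1}\delta$. It follows that
$$\|P_{Z_l}v\|\le\operatorname{dist}(v,U_{l-1})\le2^{\ell-l}\delta\quad(1\le l\le\ell),\qquad\|v-P_{U_\ell}v\|\le\delta/2.$$
Thus $w^*-c\in\frac52\delta\Sigma_n$. By Lemma 2.7, the mapping $S$ of Step 1 is firmly nonexpansive and has the zero $(w^*-c)/(5\delta)\in\frac12\Sigma_n$.

Let $D$ be controlled by $B_j$. By Lemma 2.7, the mapping
$$u\mapsto\frac{\sqrt{\lambda_i}}{5\delta}\,D\big((I+\lambda_iB_j)^{-1}(c+5\delta u)\big)$$
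is controlled by $S$. Lemma 3.2 and (7) now give
$$\|y_i-P_C(y_i-\lambda_iB_jy_i)\|\le\frac{260\,\delta}n\le\frac{\delta\rho_i}4,\qquad\|Dy_i-Dp\|\le\frac{215\,\delta}{\sqrt{\lambda_in}}\le\frac{\delta\rho_i}4.\tag{13}$$
The mapping $F_j$ is controlled by $B_j$, and $\lambda_{i+1}\rho_i\le2$ by (7). So (13) implies (12) for $i+1$.

Take $i=j$ in (13). The mappings $\frac12\rho_jI$ and $8^{-1/2}(I-T)A$ are controlled by $B_j$, the latter by (5). They give the first two estimates. The third follows from (13), since Lemma 2.2 yields
$$\|x-P_C(x-4B_jx)\|\le4\|x-P_C(x-B_jx)\|\le4\|x-P_C(x-\lambda_jB_jx)\|.$$
The number of projections is at most $21\sum_{i\le j}2^{i+20}<2^{j+26}$. □

**Theorem 3.4.** *Assume* (H), *let $\{\varepsilon_n\}$ be admissible, and suppose that $s_n(G)\le n\varepsilon_n^2$ for all $n$. Then Algorithm 3.1 is well defined, it produces $x_k$ with fewer than $2^{k+28}$ projections in total, and*
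$$r(x_k)\le6R\,\varepsilon_{2^k}.$$
*Moreover, $\{x_k\}$ converges strongly to $z=P_\Gamma0$.*

*Proof.* Since $\|p_j\|\le R$, Lemma 3.3 shows by induction on $k$ that every call of Procedure B has a valid input, and that
$$\|x_{j,k}-p_j\|\le2^{j-k-1}R\qquad(k\ge j).\tag{14}$$
In particular, $\|x_{j,k}\|\le\frac32R$.

Put $\tau_j=\|Ap_j-TAp_j\|$. From (6) and $p_j\in VI(C,f+h+\rho_j^2I)$ we get
$$\tau_j^2\le2\rho_j^2\langle p_j,z-p_j\rangle.$$
The inner product is at most $R^2/4$ and tends to $0$. Hence
$$\tau_j\le R\rho_j/\sqrt2,\qquad\tau_j=o(\rho_j).\tag{15}$$

Since $4B_j=f+h+\rho_j^2I$ and $P_C$ is nonexpansive,
$$r(x)\le\|x-P_C(x-4B_jx)\|+\rho_j^2\|x\|+2\|Ax-TAx\|.$$
By (7), the radius $\delta=2^{j-k}R$ satisfies $\delta\rho_j\le R\rho_k$. Lemma 3.3 therefore gives
$$r(x_{j,k})\le3R\rho_k+\tfrac32R\rho_j^2+2\tau_j.\tag{16}$$
By (15) and (16), the index $j=k$ passes the test in Step 2. So $j_k$ exists and the residual bound holds. Iteration $k$, including its tests, uses at most $\sum_{j\le k}2^{j+26}<2^{k+27}$ projections. Summing over the iterations gives the stated count.

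It remains to prove convergence. Fix an integer $l\ge0$ and let $j=k-l$. Then $\rho_j\le2^l\rho_k$, so by (15) the last two terms of (16) are $o(\rho_k)$ as $k\to\infty$. Hence $j_k\le k-l$ for all large $k$. This shows that $k-j_k\to\infty$. Since also $j_k\ge k/2\to\infty$, (14) gives
$$\|x_k-z\|\le2^{j_k-k-1}R+\|p_{j_k}-z\|\to0.\qquad\square$$

We turn to the lower bound. From now on $H_1$ is separable and infinite dimensional, and $K$ is a skew operator on $H_1$ with $\|K\|\le1$. Put $s_\infty(K)=\lim_ns_n(K)$. This number is positive exactly when $K$ is not compact.

**Lemma 3.5.** *Let $q\in\mathbb N\cup\{\infty\}$, and suppose that $s=0$ or $0<s<s_{8q}(K)$. Let $X=\mathbb R^q$, or $X=\ell_2$ if $q=\infty$. There is a closed subspace $W\subset H_1$, isometrically identified with $\mathbb R\oplus X\oplus X$, on which*
$$P_WK(t,x,y)=(0,sy,-sx).\tag{17}$$

*Proof.* Start with any unit vector $a_0$. Suppose that $a_1,b_1,\dots,a_k,b_k$ have been chosen, where $0\le k<q$. Let $M$ be the orthogonal complement of all chosen vectors and their images under $K$. Its codimension is at most $4k+2$, so $K-P_MKP_M$ has rank at most $8k+4$. Hence
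$$\|P_MKP_M\|\ge s_{8k+5}(K)\ge s_{8q}(K).$$
Choose a unit vector $b_{k+1}\in M$ with $\|P_MKb_{k+1}\|\ge s$. The vector $P_MKb_{k+1}$ is orthogonal to $b_{k+1}$, and $M$ is infinite dimensional. So there is a unit vector $a_{k+1}\in M$, orthogonal to $b_{k+1}$, with $\langle Kb_{k+1},a_{k+1}\rangle=s$.

Identify $(t,x,y)$ with $ta_0+\sum_i(x^{(i)}a_i+y^{(i)}b_i)$. Then (17) follows from the choice of the spaces $M$ and from $K^*=-K$. □

By a *randomized method* we mean a method that also depends, measurably, on a random seed.

**Theorem 3.6.** *Let $N\ge1$, $m=N+1$ and $R>0$. In each statement below, the problem satisfies* (H) *with $H_2=H_1$, $A=I$, $G=K$ and $F$ constant, and only the set $C$ depends on the method.*

(i) *Let $0<s<s_{24m}(K)$. For every deterministic method with $N$ projections there is a problem, with $T$ the projection onto a hyperplane, on which the output $v$ satisfies*
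$$r(v)\ge\frac R5\sqrt{\frac sm}.\tag{18}$$

(ii) *Let $0<s<s_\infty(K)$ and $\theta\in(0,1)$. For every randomized method with $N$ projections there is a problem of the same kind on which* (18) *holds with probability at least $1-\theta$.*

(iii) *For every deterministic method with $N$ projections there is a problem on which $r(v)\ge R/(8m)$. For a randomized method and any $\theta\in(0,1)$, the same is true with probability at least $1-\theta$.*

*Proof.* In (iii) put $s=0$. Take $W$ from Lemma 3.5, with $q=3m$ for deterministic methods and $q=\infty$ for randomized ones. Let $a_0=(1,0,0)\in W$, and set
$$\eta=\frac R{5m^{3/2}},\qquad\beta=2m\eta\sqrt s,\qquad f(u)=Ku+\beta a_0.$$
For $u\in H_1$ write $P_Wu=(t(u),x(u),y(u))$. In (i) and (ii), let $T$ be the projection onto the hyperplane $\{u\in H_1:t(u)=\beta\}$. In (iii), let $T$ be the projection onto $\{u\in W:x(u)=y(u)\}$. These data are given to the method.

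**Step 1: the set $C$.** For orthonormal vectors $e_1,\dots,e_m\in X$, to be chosen below, write $x_j=\langle x,e_j\rangle$ and $y_j=\langle y,e_j\rangle$. Let $C$ be the set of points of $W$ such that
$$t\ge0,\qquad x_1\ge(3m-1)\eta,\tag{19}$$
$$x_{i+1}\ge y_i-2\eta\qquad(1\le i<m),\tag{20}$$
$$t\ge\sqrt s\,(y_m-\eta).\tag{21}$$
Let $C_j\supset C$ be the subset of $W$ defined by (19) and by the inequalities (20) with $i<j$. It depends only on $e_1,\dots,e_j$. We claim that, for $1\le j\le m$,
$$|x_i(u)|,|y_i(u)|\le\eta\ \text{ for all }i\ge j\quad\Longrightarrow\quad P_Cu=P_{C_j}u.\tag{22}$$
Indeed, $P_{C_j}$ leaves the coordinates $y_i$ $(i\ge j)$ and $x_i$ $(i>j)$ unchanged, so $P_{C_j}u$ satisfies the remaining inequalities (20). It also satisfies (21), because $t\ge0\ge\sqrt s\,(y_m-\eta)$ there. Thus $P_{C_j}u\in C$, which proves (22).

**Step 2: choice of the vectors $e_j$.** Let $u_1,\dots,u_N$ be the points at which the method asks for a projection. Let $v$ be its output, and put $u_m=v-fv$. We choose $e_j$ once $u_j$ has been determined, and we answer the $j$-th request by $P_{C_j}u_j$.

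For a deterministic method, take $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $x(u_i),y(u_i)$ for all $i\le j$. This is possible because these are at most $3m-1$ vectors.

For a randomized method, $u_1,\dots,u_j$ are random vectors, and an orthonormal sequence in $X$ tends weakly to zero. By dominated convergence, there is a nonrandom unit vector $e_j$, orthogonal to $e_1,\dots,e_{j-1}$, such that
$$\mathbb P\big(|x_j(u_i)|,|y_j(u_i)|\le\eta\ \text{ for all }i\le j\big)\ge1-\theta/m.$$

Thus the hypothesis of (22) holds for $u=u_j$ and every $j\le m$. This is certain in the first case and has probability at least $1-\theta$ in the second. We argue on this event. All the answers are then the true projections onto $C$, so $v$ is the true output of the method. Moreover, the point $\hat u=P_C(v-fv)=P_{C_m}u_m$ satisfies
$$t(\hat u)=\max\{t(u_m),0\},\qquad|y_m(\hat u)|\le\eta.\tag{23}$$
Put $r_1=\|v-\hat u\|$ and $r_2=\|v-Tv\|$, so that $r(v)=r_1+r_2$.

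**Step 3: proof of** (i) **and** (ii). Let $p=(\beta,x^*,y^*)$, where
$$x^*=\sum_{j=1}^m(3m-j)\eta\,e_j,\qquad y^*=\sum_{j=1}^m(3m+1-j)\eta\,e_j.$$
Then $\|p\|^2\le22m^3\eta^2\le R^2$ and $Tp=p$. The point $p$ lies in $C$, and all of (19)–(21) except $t\ge0$ are equalities at $p$. We also have $y_{j+1}^*=x_j^*$ and $sx_m^*=\beta\sqrt s$. For $u\in C$, denote the coordinates of $u-p$ by $\Delta t,\Delta x_j,\Delta y_j$. By (17),
$$\langle fp,u-p\rangle=sy_1^*\Delta x_1+s\sum_{j<m}x_j^*(\Delta x_{j+1}-\Delta y_j)+\beta(\Delta t-\sqrt s\,\Delta y_m)\ge0.$$
Hence $p\in\Gamma$ and (H) holds.

We have $|t(v)-\beta|=r_2$. By (17), $\langle K\hat u,a_0\rangle=0$, so $|\langle Kv,a_0\rangle|\le r_1$. Therefore
$$t(u_m)=t(v)-\beta-\langle Kv,a_0\rangle\le r_1+r_2,$$
and (23) gives $t(\hat u)\le r_1+r_2$. It follows that
$$r_1\ge t(v)-t(\hat u)\ge\beta-r_1-2r_2.$$
Thus $r(v)\ge\beta/2$, which is (18).

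**Step 4: proof of** (iii). Here $P_Wf$ vanishes on $W$, so $VI(C,f)=C$. The point with $t=0$ and $x=y=(3m-1)\eta\sum_je_j$ belongs to $\Gamma$ and has norm at most $R$. By (19), (20) and (23), the coordinates of $\hat u$ satisfy
$$\sum_{j=1}^m(x_j-y_j)=x_1+\sum_{j<m}(x_{j+1}-y_j)-y_m\ge m\eta.$$
Consequently,
$$r(v)\ge\operatorname{dist}(\hat u,\mathrm{Fix}(T))=\frac{\|x(\hat u)-y(\hat u)\|}{\sqrt2}\ge\eta\sqrt{\frac m2}\ge\frac R{8m}.\qquad\square$$

*Proof of Theorem 1.2.* (i) If $2^{k+28}\le N<2^{k+29}$ with $k\ge0$, use the iterate $x_k$ of Theorem 3.4 and note that $\varepsilon_{2^k}\le2^{29}\varepsilon_N$. If $N<2^{28}$, use the point $0$. Since $r$ is $6$-Lipschitz, $r(0)\le6R\le6RN\varepsilon_N$. So $c_0=6\cdot2^{29}$ works.

(ii) This follows from Theorem 3.6 (i) and (iii).

(iii) Suppose that $s_n(K)\le c^2n\varepsilon_n^2$ with $c\ge1$. The sequence $\varepsilon_n'=\min\{n^{-1/2},c\varepsilon_n\}$ is admissible and $s_n(K)\le n(\varepsilon_n')^2$. By (i), $E_N(K)\le c_0c\,\varepsilon_N$.

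Conversely, suppose that $E_N(K)\le c\,\varepsilon_N$ for all $N$. For $n\ge48$, let $N=\lfloor n/24\rfloor-1$. Then $n\le72N$, so $\varepsilon_N\le72\varepsilon_n$. By (ii),
$$s_n(K)\le s_{24(N+1)}(K)\le25c^2(N+1)\varepsilon_N^2=O(n\varepsilon_n^2).\qquad\square$$

Special choices of $\{\varepsilon_n\}$ lead to the next result.

**Corollary 3.7.** *Let $K$ be skew with $\|K\|\le1$.*

(i) *$E_N(K)=O(1/N)$ if and only if $\sup_nns_n(K)<\infty$.*

(ii) *$E_N(K)=o(1/\sqrt N)$ if and only if $K$ is compact.*

(iii) *If $s_n(K)\asymp n^{-\alpha}$ with $\alpha\ge0$, then the least number of projections with which a deterministic method guarantees residual $\varepsilon$, for $G=K$ and $R=1$, has order $\varepsilon^{-2/(1+\min\{\alpha,1\})}$ as $\varepsilon\to0$.*

*Proof.* Parts (i) and (iii), and necessity in (ii), follow directly from Theorem 1.2. If $K$ is compact, put
$$d_n=\tfrac1n\max\{1,s_1(K),2s_2(K),\dots,ns_n(K)\}.$$
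Then $d_n\ge s_n(K)$, $d_n$ decreases to $0$, and $\varepsilon_n=\sqrt{d_n/n}$ is admissible. Theorem 1.2 (i) gives $E_N(K)=o(1/\sqrt N)$. □

For the original problem of [5], the projections in both spaces can be counted.

**Corollary 3.8.** *Let $f$ and $g$ be firmly nonexpansive on $H_1$ and $H_2$, let $Q\subset H_2$ be closed and convex, and let $\|A\|\le1$. Suppose that some $p\in VI(C,f)$ satisfies $Ap\in VI(Q,g)$ and $\|p\|\le R$, with $R$ known. There is a deterministic method whose points $(x,y)$ converge strongly to a pair $(z,Az)$ with $z\in VI(C,f)$ and $Az\in VI(Q,g)$. After $N$ projections onto each of $C$ and $Q$, they satisfy*
$$\|x-P_C(x-fx)\|+\|y-P_Q(y-gy)\|+\|Ax-y\|=O(R/N).$$

*Proof.* Apply Theorem 3.4 in $H_1\times H_2$ with $\varepsilon_n=1/n$ and radius $\sqrt2R$. Use the set $C\times Q$, the operators $F(x,y)=(fx,gy)$, $G=0$ and $T=0$, and the linear map $(x,y)\mapsto(Ax-y)/\sqrt2$. □

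**Remark 3.9.** For affine $f$, the order $\varepsilon^{-2}$ needs both the split constraint and the nonlinearity of $P_C$.

Suppose first that the split constraint is dropped. Apply (4) to $I-2S_{f,1}$ with $v_0=f(0)$. For $f=K+b$ with $b$ constant, $v_0$ is within $\sqrt2R$ of a zero of $S_{f,1}$. Lemmas 2.3 and 2.7 then give residual at most $\sqrt2R/(N+1)$.

Suppose instead that $C$ is affine. Then $\|x-P_C(x-fx)\|^2$ is a convex quadratic function, and its gradient costs a bounded number of projections. Minimizing it over the known set $A^{-1}\mathrm{Fix}(T)$ by Nesterov's method [19] gives residual $O(R/N)$. So the order $\varepsilon^{-2}$ cannot be obtained from the usual linear examples.

**Remark 3.10.** When $G=0$, the optimal order of the residual is reached without Procedure A. Put $B=f+h$ and $x_{-1}=0$. For $k\ge0$ and $\lambda=2^k$, perform $16\lambda$ steps of (4) with $U=I-2S_{B,\lambda}$ and $v_0=\lambda f(x_{k-1})$. Set $x_k=(I+\lambda B)^{-1}v_{16\lambda}$.

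Let $p\in\Gamma$ with $\|p\|\le R$, and suppose that $\lambda\|fx_{k-1}-fp\|\le R$, as is true for $k=0$. Then $v_0$ is within $2R$ of the zero $p+\lambda fp$. Lemmas 2.3, 2.6 and 2.7 give
$$\|x_k-P_C(x_k-\lambda Bx_k)\|\le\frac R{8\lambda},\qquad\|fx_k-fp\|^2+\tfrac12\|Ax_k-TAx_k\|^2\le\frac{R^2}{4\lambda^2}.$$
So the supposition holds for $k+1$. By Lemma 2.2, $r(x_k)\le2^{1-k}R$ after fewer than $2^{k+5}$ projections.

## 4. NUMERICAL EXAMPLE

We evaluate the bounds for a family of operators on $H_1=H_2=L_2([0,2\pi])$. The figures come from the results of Section 3, not from a computer experiment.

For $\alpha\ge0$ define $K_\alpha$ by $K_\alpha1=0$ and
$$K_\alpha\cos nt=n^{-\alpha}\sin nt,\qquad K_\alpha\sin nt=-n^{-\alpha}\cos nt\qquad(n\ge1).$$
This operator is skew, has norm $1$, and satisfies $s_n(K_\alpha)=\lceil n/2\rceil^{-\alpha}$. Let $N(\varepsilon)$ be the least number of projections with which a deterministic method guarantees residual $\varepsilon$ under (H), with $G=K_\alpha$ and $R=1$. Theorem 1.2 (ii) gives
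$$(N(\varepsilon)+1)^{1+\alpha}\ge\frac1{25\cdot12^\alpha\,\varepsilon^2}.$$

**Case 1:** $\alpha=0$. Here $K_0$ is the periodic Hilbert transform. We have $N(\varepsilon)\asymp\varepsilon^{-2}$ and $N(10^{-6})+1\ge4\cdot10^{10}$.

**Case 2:** $\alpha=\frac12$. The operator is compact. We have $N(\varepsilon)\asymp\varepsilon^{-4/3}$ and $N(10^{-6})>5\cdot10^6$.

**Case 3:** $\alpha=1$. Here $K_1$ is periodic integration. It is not inverse strongly monotone, and yet $N(\varepsilon)\asymp\varepsilon^{-1}$.

**Case 4:** Take the hard problems of Case 1 and remove the hyperplane constraint. By Remark 3.9, $1.5\cdot10^6$ projections then suffice for residual $10^{-6}$. Thus one known linear equation multiplies the number of projections needed on this family by more than $25\,000$. The lower bound applies to every deterministic method that accesses $C$ through $P_C$, including (2).

## REFERENCES

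[1] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.

[2] C. Borell, *Convex set functions in $d$-space*, Period. Math. Hungar., **6** (1975), 111–136.

[3] R.S. Burachik and B.F. Svaiter, *$\varepsilon$-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal., **7** (1999), 117–132.

[4] Y. Cai, A. Oikonomou and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. ICML, 2024.

[5] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59** (2012), 301–323.

[6] E.M. Gafni and D.P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., **22** (1984), 936–964.

[7] R. Gilad-Bachrach, A. Navot and N. Tishby, *Bayes and Tukey meet at the center point*, Proc. COLT, 2004.

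[8] P. Giselsson, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, J. Fixed Point Theory Appl., **19** (2017), 2241–2270.

[9] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., **10** (1960), 1257–1261.

[10] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[11] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody, **12** (1976), 747–756.

[12] G. Lan and Y. Ouyang, *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, preprint, 2021.

[13] A.Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., **6** (1965), 286–290.

[14] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405–418.

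[15] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

[16] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, **30** (2007), 307–358.

[17] A. Nemirovski, S. Onn and U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35** (2010), 52–78.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[19] Yu. Nesterov, *Introductory lectures on convex optimization*, Kluwer, 2004.

[20] N.T. Nguyen and A. Gasnikov, *Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling*, arXiv:2608.03846, 2026.

[21] F.M. Nkwuda, J.A. Oguntuase and H.A. Abass, *A modified inertial extragradient algorithm for some class of split variational inequality problem*, Mathematica, **67 (90)** (2025), 91–111.

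[22] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., **185** (2021), 1–35.

[23] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML, 2022.

[24] A. Rodomanov and Yu. Nesterov, *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Program., **199** (2023), 305–341.

[25] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., **62** (1967), 626–633.

[26] K.K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, *Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method*, Proc. NeurIPS, 2020.

[27] M. Tian and B.-N. Jiang, *Weak convergence theorem for a class of split variational inequality problems and applications in Hilbert space*, J. Inequal. Appl., **2017**, Article 123.

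[28] Q. Tran-Dinh and Y. Luo, *Halpern-type accelerated and splitting algorithms for monotone inclusions*, arXiv:2110.08150, 2021.

[29] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[30] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NeurIPS, 2016.
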